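# Polynomial-Time Learning of Generalized LP Value Functions under Known Smooth Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

The *generalized value function* (GVF) of a matrix gives the optimal value of a linear program (LP) as both its objective and its constraint bounds vary. We show that the GVF of an unknown $m\times n$ matrix can be learned from one noisy bit per instance, which compares the optimal value with a random price. We assume that the matrix entries have magnitude at most $M$, and that the instances have a known density, or carry an observed perturbation, with Fisher information at most $M^2$. In time polynomial in $m$, $n$, $M$ and $1/\varepsilon$, our method returns a matrix of the same size. Outside a set of probability $\varepsilon$, this matrix has the true optimal basis on every instance whose value lies in $[-M,M]$, and its optimal value and solutions are accurate to $\varepsilon$. For integer matrices they are exact. No solution is ever observed, and nothing is assumed about rank, conditioning or feasibility. In contrast, if either the objective or the constraint bounds are held fixed, learning from exact values would break Regev's cryptosystem. Under a standard cryptographic assumption, the GVF is therefore easier to learn in this model than a single LP value function.

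## 1 Introduction

Decomposition methods for large optimization problems treat a subproblem through its *value function*, which maps the subproblem's data to its optimal cost. The classical LP value function (LPVF) lets only the constraint bounds vary. Anh-Nguyen, Huchette and Tjandraatmadja [1] proposed to learn the GVF, in which the objective varies too. They regard the GVF as the harder target, and argue that structure shared by its many LPVFs makes the task manageable. They support this with a representation theorem and experiments. Their training problem is nonconvex and has no global convergence guarantee. This leaves two questions:

- Can the GVF of a general LP provably be learned in polynomial time?
- Does varying the objective make learning harder, or does the shared structure make it easier?

We study these questions in the supervised setting, where the learner sees labeled instances but not the constraint matrix. This is the position of a planner whose subproblem is solved by another party that reports only costs. The training method of [1] has a different goal, which is to compress the GVF of a known matrix.

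**Contributions.** Our positive results require bounded entries and a smooth instance distribution, and they concern instances of bounded value. The algorithm also needs the score of the distribution.

1. **A rigidity theorem.** If two matrices have nearly equal optimal values on most instances, then on most instances they have the same optimal basis and nearly equal basis submatrices (Theorem 1).
2. **A provably convergent training rule.** A rank-one update derived from LP duality learns the values from one noisy bit per instance, even if the distribution changes adaptively (Theorem 2).
3. **Polynomial-time learning.** The learned LP reproduces the optimal bases, values and primal-dual solutions of the unknown LP on most instances. It does so exactly for integer matrices (Theorem 3, our main result).
4. **A separation.** Assuming that Learning With Errors is hard, efficient learning becomes impossible once either argument of the GVF is fixed. It is also impossible to learn which instances are infeasible (Theorem 4 and Corollary 5).

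## 2 Preliminaries

Let $N=m+n$. An *instance* is a vector $q=(\gamma,\beta)\in\mathbb R^n\times\mathbb R^m$. The GVF of $A\in\mathbb R^{m\times n}$ is

$$h_A(q):=\inf\{\gamma\cdot x\mid Ax\le\beta,\ x\ge0\}\in[-\infty,+\infty].$$

We write the dual LP as $\max\{-\beta\cdot y\mid A^Ty+\gamma\ge0,\ y\ge0\}$. The GVF is nondecreasing in $\gamma$ and nonincreasing in $\beta$. Hence, with $d:=(\mathbf 1,-\mathbf 1)$,

$$h_A(q-td)\le h_A(q')\le h_A(q+td)\qquad\text{whenever }\|q'-q\|_\infty\le t.\tag{1}$$

A *basis* $(I,B)$ consists of a set of rows and a set of columns, possibly both empty, with $A_{IB}$ invertible. It determines $x_B=A_{IB}^{-1}\beta_I$ and $y_I=-A_{IB}^{-T}\gamma_B$, the other coordinates being zero. It also determines slacks $s=\beta-Ax$ and reduced costs $r=\gamma+A^Ty$. The *margin* of the basis is the smallest entry of $x_B$, $y_I$, $s_{I^c}$ and $r_{B^c}$. A basis is *regular* at $q$ if its margin is positive. In that case $x$ and $y$ are the unique optimal solutions, and no other basis is regular at $q$.

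**The learning model.** The learner knows an integer $M\ge3$. We put $J:=MN$. An example is a tuple $(q,S,\pi,b)$, and we assume the following.

- **(A1) Bounded entries.** $|A_{ij}|\le M$ for all $i,j$.
- **(A2) Smooth instances.** The instance $q$ has a density $p$ with an integrable weak gradient. The *score* $S\in\mathbb R^N$ satisfies $p(q)\,\mathbb E[S\mid q]=\nabla p(q)$ and $\mathbb E\|S\|_2^2\le M^2$. To bound bit lengths, we also assume $\mathbb E\|q\|_2\le2^M$.
- **(A3) One noisy bit.** The *price* $\pi$ is uniform on $[-7M,7M]$ and independent of $(q,S)$. The bit $b\in\{\pm1\}$ satisfies $\mathbb E[b\mid q,S,\pi]=\chi(h_A(q)-\pi)$. The unknown function $\chi$ is continuous and nondecreasing, with $\chi(0)=0$ and $|\chi(t)|\ge\min\{|t|,1\}/M$. For $t\in[M,\infty]$ we have $\chi(t)=-\chi(-t)=\chi(M)$.

Assumption (A2) covers several standard situations.

- For a known density of bounded Fisher information, take $S=\nabla\log p(q)$.
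- Let $q=q^0+\zeta$, where $q^0$ has an *arbitrary unknown* distribution and $\zeta\sim\mathcal N(0,\sigma^2\mathrm{Id})$ is independent and observed. Take $S=-\zeta/\sigma^2$, so that $\mathbb E\|S\|_2^2=N/\sigma^2$.
- Let $q$ be uniform on a known box with sides at least $\sigma$, and let $d_i$ be the distance from $q_i$ to the nearer end of its side. Keep the example with probability $\prod_i\min\{1,(2Nd_i/(\varepsilon\sigma))^2\}$. The kept instances have Fisher information at most $32N^2/(\varepsilon\sigma^2)$, and their law is within total variation $\varepsilon$ of uniform.

Assumption (A3) covers ordinary regression. Suppose that the learner sees $h_A(q)+\nu$, where $\nu$ is independent noise with mean zero and $|\nu|\le M/3$. The learner draws $\pi$, draws $\nu'$ uniformly from $[-2M/3,2M/3]$, and sets $b=\operatorname{sign}(h_A(q)+\nu+\nu'-\pi)$. Then $\chi(t)=3t/(2M)$ for $|t|\le M/3$ and $\chi(\pm M)=\pm1$, so (A3) holds. Exact labels are the case $\nu=0$.

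Running times count bit operations. Real data are accessed through their binary expansions.

## 3 Related Work

### 3.1 Learning value functions

Learned value functions serve as surrogates in stochastic programming [1, 4, 5]. The known guarantees mostly concern representation. Besides the theorem of [1], these include size lower bounds for input-convex networks [8, 9]. We study the complexity of training, and our hypotheses are themselves LPs.

### 3.2 Learning unknown constraints

Inverse optimization fits a model to observed optimal *decisions*. Efficient algorithms exist when only the objective is unknown (e.g., [7]). Unknown constraints lead to nonconvex training problems, which Tan et al. [20] and Ren et al. [17] address with local methods or with reformulations for restricted classes.

The closest learning guarantee we know is due to Jabbari et al. [10]. They predict optimal solutions over an unknown polytope, with a fixed objective and one varying known constraint. They allow adversarial inputs, but they observe complete solutions, and their bounds grow with the number of edges of the polytope, which can be exponential. Bei et al. [2] solve a single unknown LP using an oracle that identifies violated constraints. To our knowledge, no polynomial-time guarantee was known for learning a general constraint matrix from noisy optimal values.

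### 3.3 Techniques

Estimating derivatives by integrating against a score is a classical idea [19]. It has been used for shallow networks [11] and in bandit optimization [6]. Our update is in the spirit of the perceptron-type method of Kakade et al. [12], and we use the standard potential argument for online gradient descent [21]. The margin bound in Lemma 7 resembles the gap estimates of smoothed analysis [3, 18], although we do not perturb the matrix. The hardness proof builds on Kearns and Valiant [13], and on the expression of lattice decryption through quadratic inequalities by Klivans and Sherstov [15].

## 4 A Rigidity Theorem for Generalized Value Functions

We say that a matrix $W$ makes an *$\eta$-mistake* at $q$ if $|h_A(q)|\le2M$ and $|h_W(q)-h_A(q)|>\eta$. Our first result shows that a matrix with few mistakes reproduces much more than the values.

**Theorem 1 (GVF Rigidity Theorem).** *For each $\varepsilon\in(0,1)$ there are explicit numbers $0<\eta\le\rho\le\varepsilon/4$, with $1/\eta$ polynomial in $N$, $M$ and $1/\varepsilon$, such that the following holds. Let $A$ and $W$ satisfy (A1), let $q$ satisfy (A2), and suppose that $W$ makes an $\eta$-mistake with probability at most $\eta$. Then, outside an event of probability at most $\varepsilon$, every $q$ with $|h_A(q)|\le M$ has these properties:*

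1. *The same basis $(I,B)$ is regular at $q$ for $A$ and for $W$.*
2. *The two optimal values, the primal and dual solutions, and the submatrices $A_{IB}$ and $W_{IB}$ differ by at most $\rho$ in every entry.*
3. *If $V$ is within $\rho$ of $W$ entrywise and $V_{IB}=A_{IB}$, then $(I,B)$ is regular at $q$ for $V$. In particular, $V$ and $A$ have exactly the same optimal value and solutions at $q$.*

The proof is in Appendix A. No condition number appears, although $A$ may have exponentially ill-conditioned bases. The reason is that translating the instance can increase any one basic variable while leaving the others unchanged. A smooth distribution hardly changes under a small translation, so small margins are rare.

## 5 Learning Generalized Value Functions

### 5.1 An Update Rule from Duality

Let $W$ be the current estimate of $A$. Suppose that at some instance $(x,y)$ is an optimal primal-dual pair for $A$, and $(u,v)$ is one for $W$. The saddle-point inequalities of the two Lagrangians give

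$$v^T(A-W)x\ \le\ h_A(q)-h_W(q)\ \le\ y^T(A-W)u.\tag{2}$$

Gradient descent on the prediction error moves $W$ along $\pm vu^T$, which need not point toward $A$. By (2), the *mixed* products do point toward $A$. The right direction is $yu^T$ when the prediction is too low, and $-vx^T$ when it is too high.

The learner does not see $x$ or $y$. However, $x=\nabla_\gamma h_A$ and $y=-\nabla_\beta h_A$, so integration by parts can replace them with the score. The method needs both gradients, which is why both arguments must vary.

Two difficulties remain. First, $u$ and $v$ also depend on $q$. We compute them from a blurred copy of $q$ and integrate by parts conditionally on that copy. Second, the LP of $W$ may be infeasible or unbounded. We then use homogeneous certificates in place of optimal solutions.

The blur $\xi$ has density $\varphi(\xi)\propto\prod_i(1-4\xi_i^2/\tau^2)^2$ on $[-\tau/2,\tau/2]^N$. Its score has mean zero and satisfies $\mathbb E\|\nabla\log\varphi(\xi)\|_2^2=40N/\tau^2$. All LPs below are solved by a fixed deterministic polynomial-time method [14].

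---

**Algorithm 1** Learning a GVF with parameter $\kappa\in(0,1)$

Set $\tau=\kappa^2$, $\alpha=\kappa^9/(49J^2)$ and $W=0$. For each example $(q,S,\pi,b)$:

1. Draw $\xi\sim\varphi$. Set $\tilde S=(\tilde S_\gamma,\tilde S_\beta):=S-\nabla\log\varphi(\xi)$.
2. Round $q+\xi$ to the nearest point $\bar q\in\tau\mathbb Z^N$. Set $q^\pm=(\gamma^\pm,\beta^\pm):=\bar q\pm2\tau d$.
3. Choose $(u,u_0)\ge0$, $(v,v_0)\ge0$ and $\theta$ by the first case that applies. Unassigned quantities are zero.
   - **Low:** $h_W(q^+)<-4M$. Set $\theta=-3M$, and solve $Wu\le u_0\beta^+$, $\ \gamma^+\cdot u\le-4Mu_0$, $\ \|u\|_1+u_0=1/\tau$.
   - **High:** $h_W(q^-)>4M$. Set $\theta=3M$, and solve $W^Tv+v_0\gamma^-\ge0$, $\ -\beta^-\cdot v\ge4Mv_0$, $\ \|v\|_1+v_0=1/\tau$.
   - **Middle:** the two values $h_W(q^\pm)$ are finite and differ by at most $\kappa$. Set $\theta=h_W(q^+)$ and $u_0=v_0=1$. For the matrix $W$, let $u$ be primal optimal at $q^+$ and let $v$ be dual optimal at $q^-$.
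   - **Skip:** otherwise.
4. Set $U=b\,\tilde S_\beta u^T$ if $\pi>\theta$, and $U=b\,v\tilde S_\gamma^T$ otherwise.
5. Replace $W$ by $W+\alpha U$ with entries clipped to $[-M,M]$. Round the result to a fixed rational grid in that cube, with Frobenius error at most $\alpha\kappa/(2J)$.

---

The system in the low case is solved by rescaling $(x,1)$, where $x$ is feasible at $q^+$ with cost at most $-4M$. The system in the high case is solvable by Farkas' lemma.

### 5.2 Learning Guarantees

**Theorem 2.** *Assume (A1). In each round, suppose that (A2) and (A3) hold conditionally on the past; the distribution of $(q,S)$ may be chosen adaptively. Let $\eta,\delta\in(0,1)$, and set $\kappa=\eta^2\delta/(120MJ)$. If $T\ge49J^4/\kappa^{10}$, then the expected number of the first $T$ rounds in which the current matrix makes an $\eta$-mistake is at most $\delta T$.*

Adaptivity is useful in two-stage problems. There, the first-stage decision translates the constraint bounds of a freshly drawn scenario, and a translation preserves the score. Theorem 2 therefore allows first-stage decisions that are computed from the model being trained.

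Combining Theorems 1 and 2 gives our main result.

**Theorem 3 (GVF Learning Theorem).** *Given $\varepsilon\in(0,1)$ and i.i.d. examples satisfying (A1)–(A3), a randomized algorithm runs in time polynomial in $m$, $n$, $M$ and $1/\varepsilon$, and returns a matrix $\hat A\in\mathbb Q^{m\times n}$. With probability at least $1-\varepsilon$, the following holds for all $q$ with $|h_A(q)|\le M$, outside a set of instances of probability at most $\varepsilon$.*

1. *The same basis $(I,B)$ is regular at $q$ for $A$ and for $\hat A$.*
2. *The two optimal values, the primal and dual solutions, and the submatrices $A_{IB}$ and $\hat A_{IB}$ differ by at most $\varepsilon$ in every entry.*
3. *If $A$ is promised to be an integer matrix, all these differences are zero.*

Both theorems are proved in Appendix B.

Call an entry $(i,j)$ *visible* if, with probability greater than $\varepsilon$, we have $|h_A(q)|\le M$, $i\in I$ and $j\in B$. Theorem 3 recovers every visible entry. If $A$ is integer and all its entries are visible, then $\hat A=A$. The learned GVF is then exact for all objectives and bounds, including those far from the training data.

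In every case $h_{\hat A}$ is a GVF. It is concave in $\gamma$ and convex in $\beta$, and it can be embedded in a two-stage model as an LP.

## 6 Hardness of Learning a Single LP Value Function

Let $Z_k=\{z\in\{0,1\}^k\mid z_1=1\}$. Let $\mathcal F_k$ be the class of Boolean functions

$$F(z)=\min\{1,g_1(z),\dots,g_k(z)\},\qquad g_l(z)=\sum_{i\le j}c^l_{ij}z_iz_j,$$

where each $g_l$ is nonnegative on $Z_k$ and has integer coefficients with $\sum_{i\le j}|c^l_{ij}|\le k$.

Consider the following tasks. In each of them, $A$ is an integer matrix satisfying (A1), and the learner receives *exact* values of $h_A$. It may output any efficiently evaluable predictor, which must be correct on a fresh instance with probability $1-\varepsilon$.

- **(a) Fixed objective.** The vector $\gamma$ is fixed and known, $\beta$ and its score satisfy (A2) in $\mathbb R^m$, and $|h_A|\le M$ almost surely. Predict $h_A$ within $1/3$.
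- **(b) Fixed bounds.** The same task, with the roles of $\gamma$ and $\beta$ exchanged.
- **(c) Feasibility.** The pair $(q,S)$ satisfies (A2). Predict whether the LP is feasible.

**Theorem 4.** *If any one of these tasks can be solved in time polynomial in $m$, $n$, $M$ and $1/\varepsilon$, then $\mathcal F_k$ is PAC learnable in polynomial time under every distribution. If (a) or (b) can be solved just for known product densities, then $\mathcal F_k$ is learnable in polynomial time under the uniform distribution.*

The classes $\mathcal F_k$ contain all polynomial-size CNF formulas: let $g_l$ count the true literals of clause $l$. They also contain the decryption functions of a lattice cryptosystem, which gives the following.

**Corollary 5.** *Assume that Learning With Errors is hard for the polynomial-modulus parameters of Regev's cryptosystem [16]. Then none of the tasks (a), (b), (c) can be solved in polynomial time.*

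The proofs are in Appendix C. For the hard matrices in (a) and (b), the value stays polynomially bounded when the fixed vector moves by at most $1/4$ per coordinate. Theorem 3 therefore learns *these same matrices* once that vector receives a small smooth perturbation, of any inverse-polynomial size. Task (c) shows that Theorem 3 cannot be extended to infeasible instances.

## 7 Conclusion

For bounded matrices and known smooth distributions, noisy comparisons of optimal values suffice to learn an LP efficiently on its instances of bounded value. Under a standard assumption, this fails when only the objective or only the constraint bounds vary. The structure shared among LPVFs, to which [1] drew attention, thus changes the computational complexity of learning.

Two directions remain open. First, our polynomial bounds have high degree, and we make no claim about practical performance. A version of the mixed update with lower variance would be valuable. Second, Theorem 1 needs only smoothness, whereas Algorithm 1 uses the score. We do not know whether efficient learning is possible when the distribution is smooth but its score is unavailable.

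## A Complete Proof of the GVF Rigidity Theorem

Throughout, $q$ satisfies (A2). For a matrix $W$, let $f_W$ denote $h_W$ clipped to $[-5M,5M]$.

### A.1 Lemma 6

The first lemma bounds the effect of a small translation.

**Lemma 6.** *For every Borel function $g:\mathbb R^N\to[0,1]$ and every $w\in\mathbb R^N$,*

$$|\mathbb E g(q+w)-\mathbb E g(q)|\le J\|w\|_\infty.\tag{3}$$

*Consequently, for every matrix $W$ and all $t,\kappa>0$,*

$$\Pr[f_W(q+td)-f_W(q-td)>\kappa]\le20MJt/\kappa.\tag{4}$$

*Proof.* The left side of (3) is at most

$$\|p(\cdot-w)-p\|_{L^1}\le\int|w\cdot\nabla p|\le\|w\|_\infty\,\mathbb E\|S\|_1\le J\|w\|_\infty.$$

The difference in (4) is nonnegative by (1). Since the range of $f_W$ has length $10M$, its mean is at most $20MJt$ by (3). Apply Markov's inequality. □

### A.2 Lemma 7

The next lemma shows that small margins are rare for every bounded matrix.

**Lemma 7.** *Let $W$ satisfy (A1), and let $\lambda>0$. The probability that $h_W(q)$ is finite but no basis has margin greater than $\lambda$ is at most $2NMJ\lambda$.*

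*Proof.* If $h_W(q)$ is finite, some basis is primal and dual feasible. The $N$ numbers defining its margin are nonzero linear functions of $q$. There are finitely many bases and $q$ has a density, so almost surely this basis is regular.

Let $E$ be the set of instances that have a regular basis with $x_j>0$. Put $w=\lambda(0,We_j)$. Translating a point of $E$ by $w$ increases $x_j$ by $\lambda$ and leaves all other coordinates of $x,y,s,r$ unchanged. Hence $E+w\subseteq E$, and $x_j>\lambda$ on $E+w$. By (3),

$$\Pr[q\in E,\ x_j\le\lambda]\le\Pr[q\in E]-\Pr[q\in E+w]\le MJ\lambda.$$

The same argument applies to $y_i$, $s_i$ and $r_j$, with the translations $\lambda(-W^Te_i,0)$, $\lambda(0,e_i)$ and $\lambda(e_j,0)$. Sum over these $2N$ coordinates. □

### A.3 Proof of Theorem 1

Set

$$\sigma=\frac{\varepsilon}{80MJ},\quad R=\frac2\sigma,\quad\lambda=\frac{\varepsilon}{100N^3MJ},\quad t=\frac{\lambda^2}{4R},\quad\rho=\frac{\lambda}{4R},\quad\eta=\frac{\rho t^2}{4J^2}.$$

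For $k=1,2$, let $Q_k=\{q+tw\mid w\in\mathbb Z^N,\ \|w\|_1\le k\}$. The set $Q_2$ has at most $9N^2$ points, all within $\sigma/2$ of $q$ in the maximum norm.

Call an instance *bad* if $W$ makes an $\eta$-mistake there, or if the event of Lemma 7 occurs there for $A$ or for $W$. By Lemma 7 and (3), each point of $Q_2$ is bad with probability at most

$$\eta+4NMJ\lambda+2Jt\le7NMJ\lambda.$$

By (4), the inequality $f_A(q+\sigma d)-f_A(q-\sigma d)\le1$ fails with probability at most $\varepsilon/4$. So, outside an event of probability at most $0.63\varepsilon+0.25\varepsilon$, this inequality holds and $Q_2$ has no bad point. Fix such a $q$ with $|h_A(q)|\le M$.

**Claim 1:** *At every point of $Q_2$, both matrices have a basis of margin greater than $\lambda$, their values differ by at most $\eta$, and the solutions for $A$ satisfy $\|x\|_1,\|y\|_1\le R$.*

By (1), $f_A$ varies by at most $1$ on the cube of radius $\sigma$ around $q$. On this cube, therefore, $h_A=f_A$ and $|h_A|\le M+1$. The first two assertions follow because no point of $Q_2$ is bad.

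Starting from a point of $Q_2$, subtracting $(\sigma/2)\mathbf 1$ from the objective lowers $h_A$ by at least $\sigma\|x\|_1/2$. Subtracting it from the bounds raises $h_A$ by at least $\sigma\|y\|_1/2$. Both moves stay in the cube, which proves the last assertion.

**Claim 2:** *The regular basis $(I,B)$ of $A$ is the same at all points of $Q_2$.*

Let $(x,y,s,r)$ belong to $q$, and let $(\tilde x,\tilde y,\tilde s,\tilde r)$ belong to $(\tilde\gamma,\tilde\beta)\in Q_2$. Complementary slackness gives

$$\begin{aligned}x\cdot\tilde r+\tilde x\cdot r+y\cdot\tilde s+\tilde y\cdot s&=-(x-\tilde x)\cdot(r-\tilde r)-(y-\tilde y)\cdot(s-\tilde s)\\&=-(x-\tilde x)\cdot(\gamma-\tilde\gamma)-(y-\tilde y)\cdot(\beta-\tilde\beta)\\&\le2Rt<\lambda^2.\end{aligned}$$

In the second line, the terms containing $A$ cancel. All products on the left are nonnegative. If the two bases differed, one of these products would exceed $\lambda^2$.

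**Claim 3:** *At every point of $Q_1$, the solutions for $A$ and $W$ differ by at most $2\eta/t$ entrywise, and $(I,B)$ is regular for $W$.*

Fix $q'\in Q_1$, with solutions $(x,y)$ for $A$ and $(x',y')$ for $W$. Claim 2 and the feasibility of $x'$ give

$$h_A(q'\pm t(e_j,0))=h_A(q')\pm tx_j,\qquad h_W(q'\pm t(e_j,0))\le h_W(q')\pm tx'_j.$$

The two value functions agree within $\eta$ at these three points, so $|x_j-x'_j|\le2\eta/t$. Moving along $(0,e_i)$ and using the dual feasibility of $y'$ gives $|y_i-y'_i|\le2\eta/t$ in the same way.

Each of these coordinates is either zero or greater than $\lambda$, and $2\eta/t\le\rho\le\lambda$. The supports therefore coincide, and so do the bases.

**Conclusion.** Claim 3 gives Property 1. For either matrix, the column of the basis inverse indexed by $i\in I$ equals the change in $x_B$ from $q$ to $q+t(0,e_i)$, divided by $t$. Hence $A_{IB}^{-1}$ and $W_{IB}^{-1}$ differ by at most $4\eta/t^2$ entrywise. Since

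$$W_{IB}-A_{IB}=W_{IB}\,(A_{IB}^{-1}-W_{IB}^{-1})\,A_{IB},$$

the submatrices differ by at most $4N^2M^2\eta/t^2=\rho$ entrywise. Together with Claims 1 and 3, this gives Property 2.

Finally, let $V$ be as in Property 3. At $q$, the basis $(I,B)$ determines the same $x$ and $y$ for $V$ as for $A$. Let $x'$ be the primal solution for $W$. For $i\notin I$,

$$(\beta-Vx)_i\ge(\beta-Wx')_i-\frac{2J\eta}{t}-\rho R>\lambda-\frac\lambda4-\frac\lambda4>0.$$

The same estimate gives $(\gamma+V^Ty)_j>0$ for $j\notin B$. Thus $(I,B)$ is regular for $V$. □

## B Complete Proofs of the Learning Guarantees

In Lemmas 8–10 we consider one round and condition on the past, so that $W$ is fixed. Write $\Delta=A-W$ and $h=h_A(q)$. Since $\|\bar q-q\|_\infty\le\tau$, we have $\|q^\pm-q\|_\infty\le3\tau$ and

$$\gamma^-+\tau\mathbf 1\le\gamma\le\gamma^+-\tau\mathbf 1,\qquad\beta^++\tau\mathbf 1\le\beta\le\beta^--\tau\mathbf 1.\tag{5}$$

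### B.1 Lemma 8

The certificates are computed from the blurred instance, but they remain valid for the true one.

**Lemma 8.** *In every case of Algorithm 1,*

$$Wu\le u_0\beta,\qquad W^Tv+v_0\gamma\ge0,\qquad\|u\|_1,\|v\|_1\le1/\tau,\qquad|\theta|\le5M.$$

*The round is skipped with probability at most $60MJ\kappa$.*

*Proof.* The first two inequalities follow from (5). The others need proof only in the middle case.

In that case $\theta\in[-4M,4M+\kappa]$. The vector $u$ is feasible at $q^-$ with cost $h_W(q^+)-4\tau\|u\|_1$. The vector $v$ is dual feasible at $q^+$ with value $h_W(q^-)+4\tau\|v\|_1$. Both norms are therefore at most $\kappa/(4\tau)$.

Now suppose that $f_W(q+3\tau d)-f_W(q-3\tau d)\le\kappa$. By (1) and (5), $0\le f_W(q^+)-f_W(q^-)\le\kappa$. If the round is neither low nor high, both of these clipped values lie in $[-4M-\kappa,4M+\kappa]$. No clipping has then occurred, and the middle case applies. By (4), a skip has probability at most $60MJ\tau/\kappa=60MJ\kappa$. □

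### B.2 Lemma 9

The next lemma is the main step. It bounds the progress toward $A$ without referring to the solutions of the true LP. For finite $h$, define

$$\begin{aligned}a_+&=\chi(h-\theta)-\chi(h-7M),&\qquad\ell_+&=u_0h-\gamma\cdot u,\\a_-&=\chi(h+7M)-\chi(h-\theta),&\ell_-&=-\beta\cdot v-v_0h,\end{aligned}$$

and put $\Gamma=a_+\ell_++a_-\ell_-$. For infinite $h$, put $\Gamma=0$. Note that $a_\pm\in[0,2]$, and that both vanish when $|h|\ge8M$.

**Lemma 9.** *Almost surely, $14M\,\mathbb E[\langle\Delta,U\rangle\mid q+\xi]\ge\mathbb E[\Gamma\mid q+\xi]$.*

*Proof.* Condition on $q+\xi=\tilde q$, and write $\tilde{\mathbb E}$ for the conditional expectation. The quantities $u,u_0,v,v_0,\theta$ are now constants.

The conditional density of $q$ is proportional to $p(q)\varphi(\tilde q-q)$. It has bounded support and an integrable weak gradient. By (A2), this gradient equals the density times $\tilde{\mathbb E}[\tilde S\mid q]$. Translation of such a density is differentiable in $L^1$. Hence, for every bounded Borel function $g$ and every vector $w$,

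$$\tilde{\mathbb E}[g(q)\,\tilde S\cdot w]=\lim_{t\to0}\frac{\tilde{\mathbb E}[g(q)-g(q+tw)]}{t}.\tag{6}$$

Let $w_+=(0,\Delta u)$ and $w_-=(\Delta^Tv,0)$, and define

$$\Psi_+(h)=\int_\theta^{7M}\chi(h-\pi)\,d\pi,\qquad\Psi_-(h)=\int_{-7M}^\theta\chi(h-\pi)\,d\pi.$$

These functions are bounded, nondecreasing and continuously differentiable, with $\Psi_\pm'=a_\pm$. Averaging over $b$ and $\pi$ gives

$$14M\,\tilde{\mathbb E}\langle\Delta,U\rangle=\tilde{\mathbb E}[\Psi_+(h)\,\tilde S\cdot w_+]+\tilde{\mathbb E}[\Psi_-(h)\,\tilde S\cdot w_-].\tag{7}$$

Take $t\in(0,1]$ with $tu_0,tv_0\le1/2$, and let $x\ge0$ satisfy $Ax\le\beta$. By Lemma 8,

$$A\big((1-tu_0)x+tu\big)\le(1-tu_0)\beta+tWu+t\Delta u\le\beta+t\Delta u$$

and

$$(\gamma-t\Delta^Tv)\cdot x=\gamma\cdot x-tv^TAx+tv^TWx\ge(1-tv_0)\,\gamma\cdot x-t\beta\cdot v.$$

Taking infima over $x$ yields

$$h_A(q+tw_+)\le(1-tu_0)h+t\gamma\cdot u,\qquad h_A(q-tw_-)\ge(1-tv_0)h-t\beta\cdot v.\tag{8}$$

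These inequalities also hold when $h=\pm\infty$, in which case both right sides equal $h$. For finite $h$, the right sides are $h-t\ell_+$ and $h+t\ell_-$.

Apply (6) to the two terms of (7), with $t$ in the first and $-t$ in the second. By (8) and monotonicity, the sum of the two difference quotients is at least

$$\frac{\Psi_+(h)-\Psi_+(h-t\ell_+)}{t}+\frac{\Psi_-(h+t\ell_-)-\Psi_-(h)}{t},$$

which we read as zero for infinite $h$. This expression tends to $\Gamma$ as $t\downarrow0$.

It is also uniformly bounded. Indeed, on the conditional support, $|\gamma\cdot u|$ and $|\beta\cdot v|$ are at most some constant $C$. The expression vanishes for $|h|>16M+2C$, and otherwise its magnitude is at most $2|\ell_+|+2|\ell_-|$. Dominated convergence completes the proof. □

### B.3 Lemma 10

We now show that mistakes force progress.

**Lemma 10.** *Suppose that $\kappa\le\eta/2\le1/2$. Then $\Gamma\ge-2\kappa$. If the round is not skipped and $W$ makes an $\eta$-mistake at $q$, then $\Gamma\ge\eta^2/(2M)-2\kappa$.*

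*Proof.* If $h$ is infinite or the round is skipped, then $\Gamma=0$ and the second assertion does not apply. Assume otherwise.

*Low case.* Here $\ell_-=0$, and (5) gives $\ell_+\ge u_0(h+4M)+\tau\|u\|_1$. For $h\le-4M$ we have $a_+=0$, and for $h\ge-4M$ we have $\ell_+\ge0$. Thus $\Gamma\ge0$. If $|h|\le2M$, then $a_+=2\chi(M)\ge2/M$ and $\ell_+\ge\tau(u_0+\|u\|_1)=1$. So $\Gamma\ge2/M$.

*High case.* Here $\ell_+=0$ and $\ell_-\ge v_0(4M-h)+\tau\|v\|_1$. Also $a_-=0$ for $h\ge4M$, and $a_-=2\chi(M)$ for $|h|\le2M$. The same conclusions follow.

*Middle case.* By (5), $\gamma\cdot u\le\theta$ and $-\beta\cdot v\ge\theta-\kappa$. Therefore

$$\Gamma\ge(a_+-a_-)(h-\theta)-2\kappa,\qquad a_+-a_-=2\chi(h-\theta)-\chi(h-7M)-\chi(h+7M).$$

If $|h|\le6M$, then $a_+-a_-=2\chi(h-\theta)$. If $h>6M$, then $h-\theta\ge M$ and $a_+-a_-=\chi(M)-\chi(h-7M)\ge0$. The case $h<-6M$ is symmetric. Thus $(a_+-a_-)(h-\theta)\ge0$ in all cases.

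At an $\eta$-mistake we have $|h|\le2M$. Since $h_W(q)\in[\theta-\kappa,\theta]$, we also have $|h-\theta|\ge\eta/2$. By (A3), $2\chi(h-\theta)(h-\theta)\ge\eta^2/(2M)$. □

### B.4 Proof of Theorem 2

Let $W_k$ and $U_k$ be the matrix and the update in round $k$. Let $\mu_k$ be the probability of an $\eta$-mistake in that round. Lemmas 8–10 give

$$14M\,\mathbb E\langle A-W_k,U_k\rangle\ge\frac{\eta^2}{2M}(\mu_k-60MJ\kappa)-2\kappa.\tag{9}$$

By Lemma 8,

$$\mathbb E\|U_k\|_F^2\le\tau^{-2}(M^2+40N\tau^{-2})\le49J^2\tau^{-4}=\kappa/\alpha.$$

Clipping does not increase the distance to $A$. The cube $[-M,M]^{m\times n}$ has diameter at most $2J$, so rounding increases the squared distance by at most $2\alpha\kappa$. Hence

$$\mathbb E\|A-W_{k+1}\|_F^2\le\mathbb E\|A-W_k\|_F^2-2\alpha\,\mathbb E\langle A-W_k,U_k\rangle+3\alpha\kappa.$$

Sum over $k$, and use $\|A\|_F\le J$ and $T\ge J^2/(\alpha\kappa)$. This gives

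$$\frac1T\sum_{k=1}^T\mathbb E\langle A-W_k,U_k\rangle\le\frac{J^2}{2\alpha T}+\frac{3\kappa}2\le2\kappa.$$

Combining this with (9),

$$\frac1T\sum_{k=1}^T\mu_k\le60MJ\kappa+\frac{2M(28M+2)\kappa}{\eta^2}\le\frac{120MJ\kappa}{\eta^2}=\delta.\qquad\square$$

### B.5 Proof of Theorem 3

We may assume that $1/\varepsilon$ is an integer. Take $\eta$ and $\rho$ from Theorem 1. Run Algorithm 1 as in Theorem 2, with $\delta=\varepsilon\eta/2$ and $T=\lceil49J^4/\kappa^{10}\rceil$. Choose $W$ uniformly from $W_1,\dots,W_T$.

The examples are i.i.d., so the probability that $W$ makes an $\eta$-mistake on a fresh instance has expectation at most $\delta$. By Markov's inequality, it is at most $\eta$ with probability at least $1-\varepsilon/2$. Theorem 1 then gives the first two assertions with $\hat A=W$.

If $A$ is integer, round each entry of $W$ that lies within $\rho$ of an integer, and leave the other entries unchanged. Call the result $\hat A$. It is within $\rho$ of $W$ entrywise. Property 2 of Theorem 1 and $\rho<1/2$ give $\hat A_{IB}=A_{IB}$. Property 3 now gives all three assertions.

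It remains to bound the running time. The number $T$ is polynomial. In each round, only $\bar q$ and the comparison $\pi>\theta$ must be determined exactly, since Step 5 tolerates an inverse-polynomial error in $U$. The coordinates of $\xi$ and the price $\pi$ have polynomially bounded densities. Moreover, $\xi$ is independent of $q$, and $\pi$ is independent of $\theta$. Polynomially many bits therefore determine both $\bar q$ and the comparison, except with exponentially small probability.

By Markov's inequality, the integer parts of $q$ and $\tilde S$ have polynomial length, with the same kind of exception. We abort in the exceptional cases, whose total probability can be kept below $\varepsilon/2$. Otherwise, each round solves a constant number of rational LPs of polynomial size. □

## C Complete Proofs of the Hardness Results

### C.1 Proof of Theorem 4

Fix $F\in\mathcal F_k$. We convert each Boolean example $(z^*,F(z^*))$ into a labeled LP instance without knowing $F$. Put $w^*_{ij}=z^*_iz^*_j$ for $i\le j$, and let $L_l(w)=\sum_{i\le j}c^l_{ij}w_{ij}$. Thus $L_l(w^*)=g_l(z^*)$.

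Each occurrence of $\zeta$ below denotes a new independent variable. Its density is $\frac{15}{16}(1-t^2)^2$ on $[-1,1]$, rescaled to a stated interval. The reduction draws these variables itself, so it can supply their scores. Assumptions (A1) and (A2) will hold with $M$ polynomial in $k$.

**Tasks (a) and (b).** Let $P$ be the polytope of nonnegative vectors $(z,w,o)$ such that, for all $i\le j$ and all $l$,

$$z_i\le1,\quad w_{ij}\le z_i,\quad w_{ij}\le z_j,\quad z_i+z_j-w_{ij}\le1,\quad o\le k+2,\quad o-L_l(w)\le k+1.$$

Write these constraints as $C(z,w,o)\le\bar b$. The integer matrix $C$ depends on $F$, but $\bar b$ does not. With $\zeta\in[-1,1]$, define an objective $\bar c$ by

$$\bar c^{\,z}_i=9k^2(2z_i^*-1)+\zeta,\qquad\bar c^{\,w}_{ij}=\zeta,\qquad\bar c^{\,o}=2+\zeta.$$

We claim that $(z^*,w^*,o^*)$ maximizes $\bar c$ over $P$, where $o^*=k+1+F(z^*)$. This point is feasible. For any $(z,w,o)\in P$, put $D=\|z-z^*\|_1$. The constraints give $|w_{ij}-w^*_{ij}|\le2D$, and hence $o\le o^*+2kD$. The objective at $(z,w,o)$ therefore exceeds the objective at $(z^*,w^*,o^*)$ by at most

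$$-(9k^2-1)D+2k^2D+6kD\le0.$$

This proves the claim, and so

$$\max_P\bar c=\bar c^{\,z}\cdot z^*+\bar c^{\,w}\cdot w^*+\bar c^{\,o}\,\big(k+1+F(z^*)\big).\tag{10}$$

For task (a), take $A=-C^T$, $\gamma=\bar b$ and $\beta=-\bar c$. By strong duality, $h_A(\gamma,\beta)$ equals (10). For task (b), take $A=C$, $\beta=\bar b$ and $\gamma=-\bar c$. Then $h_A(\gamma,\beta)$ is the negative of (10).

In both cases the value is polynomially bounded, and the reduction can compute it from the Boolean example. Since $\bar c^{\,o}\ge1$, a prediction within $1/3$ on a fresh instance determines $F(z^*)$. If $z^*$ is uniform on $Z_k$, then $\bar c$ has a known product density. This proves the theorem for (a) and (b).

We also verify the remark after Corollary 5. The point $z=\frac12\mathbf 1$, $w=\frac14\mathbf 1$, $o=0$ has slack at least $1/4$ in every row of $C$. So $P$ stays nonempty and polynomially bounded when $\bar b$ moves by at most $1/4$ per coordinate.

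**Task (c).** Take $\zeta\in[0,1/(8k)]$. Consider the LP in variables $w\ge0$ with costs $\gamma_{ij}=1+\zeta$ and constraints

$$w_{ij}\le w^*_{ij}+\zeta,\qquad-w_{ij}\le-w^*_{ij}+\zeta,\qquad-L_l(w)\le-\tfrac12+\zeta.$$

Every cost and every bound is perturbed. The first two groups of constraints define a box containing $w^*$. On this box, $|L_l(w)-g_l(z^*)|\le1/8$ for every $l$.

If $F(z^*)=0$, some $L_l$ is at most $1/8$ on the box, and the LP is infeasible. If $F(z^*)=1$, every $L_l$ is at least $7/8$ on the box, and the third group is redundant. The optimal value is then the minimum of $\gamma\cdot w$ over the nonnegative part of the box.

The reduction can thus compute the exact label in both cases, and predicting feasibility predicts $F$. □

### C.2 Proof of Corollary 5

We follow [13, 15]. In Regev's cryptosystem [16], a ciphertext is a pair $(a,a_0)\in\mathbb Z_Q^{n'}\times\mathbb Z_Q$, where $Q$ is polynomial in the security parameter $n'$. Decryption with the secret key $\mathsf{sk}$ depends only on $a_0-a\cdot\mathsf{sk}$ modulo $Q$, and it errs with negligible probability. The scheme is semantically secure if Learning With Errors is hard.

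Let $z$ list the bits of a ciphertext, preceded by $z_1=1$. Over the integers, $a_0-a\cdot\mathsf{sk}$ is a linear form $\Lambda(z)$ with polynomially bounded coefficients and range. For each integer $t$ in this range that decrypts to $0$, form the polynomial $(\Lambda(z)-tz_1)^2$. The minimum of $1$ and these polynomials is the decryption function. After padding, it belongs to $\mathcal F_k$ for some $k$ polynomial in $n'$.

An adversary obtains labeled examples of this function by encrypting random bits with the public key. If any of the three tasks had a polynomial-time algorithm, Theorem 4 would let the adversary decrypt a fresh encryption of a random bit with probability at least $2/3$. This contradicts semantic security. □
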